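# An Interior-Point Trust-Region Algorithm and Its Complexity Exponent for Smooth Nonlinear Programs on Bounded Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** El-Sobky's convergence theory for an active-set interior-point trust-region method gives criticality along a subsequence, with no rate. We describe a related algorithm and determine its worst-case exponent. Suppose that the iterates and trial points stay in a bounded set and that the data have Lipschitz derivatives up to order $r-1$. With no constraint qualification, the algorithm finds an $\varepsilon$-approximate Fritz John point, or an approximate critical point of the constraint violation, in $O(\varepsilon^{-1-\theta})$ iterations. Here $\theta=\min\{1,(n-1)/(r-1)\}$ and $n\ge2$ is the number of variables. If $r\ge3$ and second derivatives are used, $O(\varepsilon^{-1/2-\theta})$ evaluations suffice. If the $p$ equality constraints are regular, $n$ can be replaced by $\max\{2,n-p\}$. For $r>n$ these exponents are below the standard values $2$ and $3/2$, and they tend to $1$ and $1/2$ as $r$ grows. The constants depend on $r$ and on the dimensions. Examples show that the exponents cannot be lowered for this algorithm.

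**Key words:** *interior point, trust region, Fritz John point, worst-case complexity, quantitative Sard theorem*

**Mathematics Subject Classification:** *90C30, 90C60, 65K05, 58K05*

## 1 Introduction

The subject of this paper is the nonlinear program

$$
\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le0,\quad x\in F=\{x:\alpha\le x\le\beta\}. \tag{1.1}
$$

Here $x\in\mathbb R^n$ with $n\ge2$, the map $h$ has $p<n$ components, and $g$ has $m$ components. We allow $p=0$ and $m=0$. The bounds satisfy $\alpha<\beta$ and may be infinite.

El-Sobky [12] treats (1.1) by combining the active-set matrix of [9], the Coleman–Li scaling [7], and a composite trust-region step. That analysis assumes twice differentiable data with bounded derivatives, a full-rank scaled Jacobian of $h$, bounded multipliers, and bounded Hessian approximations. Its main results, Theorems 4.27 and 4.28, assert that $\|h(x_k)\|\to0$ and that a criticality measure has lower limit zero. When the penalty parameter diverges, the conclusion is a subsequence that approaches Fritz John or infeasible Fritz John conditions. No rate is given.

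Rates are known for other methods. With first derivatives, Cartis, Gould and Toint [6] reach a scaled KKT point or a critical point of the violation in $O(\varepsilon^{-2})$ evaluations. With second derivatives, Hinder and Ye [14] reach a Fritz John point of an inequality constrained problem in $O(\varepsilon^{-7/4})$ iterations. Dimou and O'Neill [10] obtain the exponent $3/2$ for equality constraints. Models of higher order are studied in [1].

The exponents $2$ and $3/2$ are usually regarded as final. Even without constraints, they are optimal for Lipschitz gradients and Lipschitz Hessians respectively, and no amount of smoothness takes a deterministic first-order method below $8/5$ [4]. Refinements such as [13] replace $O$ by $o$ but keep the exponent. However, the examples in [4] have a dimension that grows with $1/\varepsilon$, and the low-dimensional examples in [5] have unbounded iterates.

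We show that both exponents drop when the dimension is fixed, the iterates are bounded, and the data are smooth enough. Suppose the data have Lipschitz derivatives up to order $r-1$. Put $d=n$, or $d=\max\{2,n-p\}$ if the equality constraints are regular in the sense of A3 below. Theorems 4.8 and 4.9 give the following orders.

| Smoothness | Iterations, and evaluations with first derivatives | Evaluations with second derivatives ($r\ge3$) |
|---|---|---|
| $r\le d$ | $\varepsilon^{-2}$ | $\varepsilon^{-3/2}$ |
| $r>d$ | $\varepsilon^{-1-(d-1)/(r-1)}$ | $\varepsilon^{-1/2-(d-1)/(r-1)}$ |
| $C^\infty$ | $\varepsilon^{-1-o(1)}$ | $\varepsilon^{-1/2-o(1)}$ |

The first row has the familiar exponents. Our contribution is the other two rows, together with Theorem 5.1, which shows that the exponents are exact for the algorithm. The algorithm does not know $r$ or any Lipschitz constant, and multipliers are not assumed bounded. Improved rates are known for definable data, for the gradient method [16] and, under a constraint qualification, for SQP methods [2]. We assume neither definability nor a Łojasiewicz inequality. To our knowledge the last two rows are new.

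The proof rests on the fact that a smooth function has few almost critical values, so a descent method cannot spend long among them. For unconstrained maps this fact is Yomdin's quantitative Sard theorem [23], and we follow his method of local polynomial approximation. We need a version for Fritz John points whose objective multiplier may be arbitrarily small. We prove it with the curve selection technique of Kurdyka [17] and D'Acunto and Kurdyka [8]. The lower bound adapts Whitney's example [22].

The scope of the result is limited in three ways. First, our algorithm is not that of [12]: it keeps the bounds and linearized inequalities inside two convex subproblems. Second, the constants in the last two rows are not explicit and may grow very quickly with the dimensions. Third, we do not claim optimality among all algorithms. In fixed dimension, methods that sample on grids can have smaller exponents. See [3, 15, 21] for problems without nonlinear constraints, and note that tabulating Taylor polynomials on a grid takes $O(\varepsilon^{-n/(r-1)})$ evaluations. Our results concern a local descent method, which also retains a dimension-free $O(\varepsilon^{-2})$ bound.

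Norms are Euclidean, or the operator norms they induce. We write $N_S(x)$ for the normal cone of a convex set $S$, $z_+$ for the componentwise positive part of $z$, and $|W|$ for the Lebesgue measure of $W\subset\mathbb R$.

Section 2 defines the points we seek, and Section 3 states the algorithm. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 lists open questions.

## 2 The Active Set and Critical Points

Let $N=1+p+m$ and $c=(f,h,g)$, and let $c'(x)$ be the Jacobian of $c$. For $y=(y^f,y^h,y^g)\in\mathbb R^N$, define

$$
\omega_1(y)=\|y^h\|,\qquad \omega_2(y)=\|(y^g)_+\|,\qquad \omega_3(y)=y^f,
$$

$$
Y_1=\mathbb R^N,\qquad Y_2=\{y:y^h=0\},\qquad Y_3=\{y:y^h=0,\ y^g\le0\}.
$$

Each $\omega_i$ is convex and 1-Lipschitz, and each $Y_i$ is polyhedral. In terms of the active-set matrix $V$ of [9, 12], we have $\omega_2(c(x))=\|V(x)g(x)\|$. The algorithm works successively on the problems

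$$
\text{minimize } \omega_i(c(x))\quad\text{subject to}\quad c(x)\in Y_i,\quad x\in F,\qquad i=1,2,3. \tag{2.1}
$$

The third of these is (1.1).

**Definition 2.1.** A point $x\in F$ is *$\varepsilon$-critical* if there are $y\in\mathbb R^N$, a unit vector $w=(\gamma,\mu,\nu)$, and $\xi\in N_F(x)$ such that

$$
\|y-c(x)\|\le\varepsilon,\qquad \|\gamma\nabla f(x)+\nabla h(x)\mu+\nabla g(x)\nu+\xi\|\le\varepsilon,
$$

and one of the following holds:

- (i) $y^h\ne0$ and $w=(0,y^h/\|y^h\|,0)$;
- (ii) $y^h=0$, $(y^g)_+\ne0$, $\gamma=0$, and $\nu=t(y^g)_+$ for some $t\ge0$;
- (iii) $y\in Y_3$, $\gamma\ge0$, $\nu\ge0$, and $\nu^Ty^g=0$.

For $\varepsilon=0$, case (iii) describes a *Fritz John point* of (1.1), which is a KKT point if $\gamma>0$. Case (ii) describes an *infeasible Fritz John point*, by which we mean a Fritz John point of the second problem in (2.1) with positive objective value. Case (i) describes a critical point of $\|h\|$ on $F$ with $h\neq0$.

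**Lemma 2.2.** *Let $x_j$ be $\varepsilon_j$-critical, with $\varepsilon_j\to0$ and $x_j\to x_*$. If $c$ is continuously differentiable near $x_*$, then $x_*$ is $0$-critical.*

*Proof.* The vectors $w_j$ and $\xi_j$ are bounded. Pass to a subsequence on which they converge and a single case occurs. Then $y_j\to c(x_*)$, and the limits satisfy $\|w\|=1$, $\xi\in N_F(x_*)$, and $c'(x_*)^Tw+\xi=0$.

Case (iii) passes to the limit. So does case (ii) if $g(x_*)_+\ne0$. If instead $g(x_*)\le0$, then $\nu\ge0$ vanishes on the inactive constraints, which gives (iii). Case (i) passes to the limit if $h(x_*)\neq0$. Otherwise $w=(0,\mu,0)$ satisfies (ii) with $t=0$, or (iii). □

**Remark 2.3.** Two examples explain why we do not use the conclusions of [12] verbatim. If $h(x)=x^{(1)}+1$ and $F=[0,1]^2$, then $\nabla h$ has full rank but $\|h\|\ge1$ on $F$. So case (i) can only be excluded by a condition that involves the bounds. If $f=x^{(1)}$, $h=x^{(2)}$, $g=-x^{(1)}$ and $F=\mathbb R^2$, then the measure in [12, (4.59)] is at least $1$ everywhere, because it contains no multiplier for $g$. The proof given there covers a bounded penalty parameter only.

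## 3 Outline of the Algorithm

One run of the algorithm uses a radius $\delta\in(0,1]$ and a model order $q\ge1$. The radius is reduced between runs, as described in Theorem 4.9. The index $k$ counts accepted steps. As in [12, 18], a normal subproblem precedes a tangential one. Reducing the objective within a thin neighbourhood of the feasible set follows [6].

### 3.1 Modelling the data

At $x_k$ the algorithm uses approximations $y_k$ of $c(x_k)$ and $J_k$ of $c'(x_k)$. At a trial point $x_k^+$ it uses an approximation $y_k^+$ of $c(x_k^+)$. For $q=1$, all three are exact.

For $q\ge2$, let $T=\lceil\delta^{1/q-1}\rceil$. The data and their derivatives up to order $q$ are evaluated only at $x_0,x_T,x_{2T},\dots$. Let $P_j$ be the Taylor polynomial of $c$ of degree $q$ at $x_{jT}$, and put

$$
e_0=0,\qquad e_j=P_{j-1}(x_{jT})-c(x_{jT})\quad(j\ge1).
$$

For $k=jT+l$ with $0\le l<T$, set

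$$
J_k=P_j'(x_k),\qquad y_k=P_j(x_k)+\Big(1-\frac lT\Big)e_j,\qquad y_k^+=P_j(x_k^+)+\Big(1-\frac{l+1}T\Big)e_j. \tag{3.1}
$$

The terms in $e_j$ spread the jump between two successive models over $T$ steps. For every $q$, accepting $x_k^+$ gives $y_{k+1}=y_k^+$. An *evaluation* means computing $c$ and its derivatives up to order $q$ at one point.

### 3.2 Computing the step

The algorithm keeps a number $M\ge1$ and the tolerance $\eta=M\delta^2$. The *phase* $i$ is the first index in $\{1,2\}$ with $\omega_i(y_k)>\eta$. If there is none, $i=3$. In every phase,

$$
\operatorname{dist}(y_k,Y_i)\le2\eta. \tag{3.2}
$$

The normal subproblem is

$$
\text{minimize } \operatorname{dist}(y_k+J_ks,Y_i)\quad\text{subject to}\quad x_k+s\in F,\quad\|s\|\le\delta/2. \tag{3.3}
$$

If its value is zero, we solve the tangential subproblem

$$
\text{minimize } \omega_i(y_k+J_ks)\quad\text{subject to}\quad y_k+J_ks\in Y_i,\quad x_k+s\in F,\quad\|s\|\le\delta. \tag{3.4}
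$$

Both are second-order cone programs. For a solution $s_k$ of (3.4), put

$$
\bar x_k=x_k+s_k,\qquad \bar y_k=y_k+J_ks_k,\qquad Pred_k=\omega_i(y_k)-\omega_i(\bar y_k).
$$

A solution of (3.3) is feasible for (3.4) and strictly satisfies its only nonpolyhedral constraint. Hence [19, Section 28] there are $u\in\partial\omega_i(\bar y_k)$, $v\in N_{Y_i}(\bar y_k)$, $\hat\xi\in N_F(\bar x_k)$ and $\lambda\ge0$ with

$$
J_k^T(u+v)+\hat\xi+\lambda s_k=0,\qquad \lambda(\delta-\|s_k\|)=0. \tag{3.5}
$$

Any such multipliers may be used.

We call the iteration *regular* if $i=3$ or $\omega_i(\bar y_k)>0$. In that case $\|u\|=1$, and $u$ and $v$ occupy different blocks of $\mathbb R^N$. We then define

$$
\tau_k=\frac1{\|u+v\|},\qquad w_k=\tau_k(u+v),\qquad \xi_k=\tau_k\hat\xi,\qquad \chi_k=\|J_k^Tw_k+\xi_k\|. \tag{3.6}
$$

Thus $\|w_k\|=1$, $0<\tau_k\le1$ and $\tau_k\|v\|\le1$.

### 3.3 Accepting the step and updating $M$

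The trial point is $x_k^+=x_k+s_k/2$. It lies in $\operatorname{int}F$ because $x_k\in\operatorname{int}F$ and $\bar x_k\in F$. It is accepted if

$$
\omega_i(y_k)-\omega_i(y_k^+)\ge\tfrac14Pred_k\qquad\text{and}\qquad \omega_j(y_k^+)\le\eta\ \text{ for all } j<i. \tag{3.7}
$$

Otherwise $M$ is doubled.

### 3.4 The complete algorithm

**Algorithm 3.1.**

**Step 0.** Choose $x_0\in\operatorname{int}F$, $\delta\in(0,1]$ and $q\ge1$. Set $M=1$ and $k=0$.

**Step 1.** Set $\eta=M\delta^2$. Form $y_k$ and $J_k$, and determine the phase $i$.

**Step 2.** Compute a solution $s^n$ of (3.3). If the optimal value is positive, stop and return $x_k+s^n$.

**Step 3.** Solve (3.4). If the iteration is regular and $\chi_k\le4M\delta$, stop and return $\bar x_k$.

**Step 4.** If (3.7) holds, set $x_{k+1}=x_k^+$ and increase $k$ by one. Otherwise replace $M$ by $2M$. Go to Step 1.

The data are evaluated only in $\operatorname{int}F$. The returned point may lie on the boundary, and it is within $\delta$ of the last iterate. By (3.7) the phase never decreases, since $\eta$ never decreases.

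When $q=1$, any other interior point may be tried before $x_k^+$ and accepted if it satisfies (3.7). An example is a long step from a quasi-Newton model. The upper bounds below remain valid with this option, with no condition on the model Hessians.

## 4 Global Convergence Analysis

**Problem assumptions.**

**A1.** A compact convex set $\Omega\subset F$ contains every iterate $x_k$, and every point $x_k+s$ where $s$ is a computed solution of (3.3) or (3.4). If the bounds are finite, one can take $\Omega=F$.

**A2.** For an integer $r\ge q+1$, the map $c$ is $r-1$ times continuously differentiable near $\Omega$. A number $L\ge1$ bounds, on $\Omega$, the norms of $c$ and of its derivatives up to order $r-1$, and the Lipschitz constant of the derivative of order $r-1$.

The third assumption is optional.

**A3.** There are no $x\in\Omega$, unit vector $\mu$, and $t\ge0$ with $h(x)=t\mu$ and $-\nabla h(x)\mu\in N_F(x)$.

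When there are no bounds, A3 follows from full column rank of $\nabla h$ on $\Omega$. If A3 holds, then compactness and the closedness of the graph of $N_F$ give $\sigma\in(0,1]$ such that

$$
\max\{\|h(x)-t\mu\|,\ \|\nabla h(x)\mu+\xi\|\}>\sigma \tag{4.1}
$$

for all $x\in\Omega$, unit $\mu$, $t\ge0$ and $\xi\in N_F(x)$.

Define

$$
d=\begin{cases}\max\{2,n-p\}&\text{if A3 is assumed},\\ n&\text{otherwise},\end{cases}\qquad\qquad \theta=\min\Big\{1,\frac{d-1}{r-1}\Big\}.
$$

A1 and A2 are in force throughout this section, and $L_1=3L$. The letter $K$ denotes positive constants that may change from line to line. They depend only on $n,p,m,r,L,F$, the diameter of $\Omega$, and, under A3, on $\sigma$. They never depend on $\delta$.

If $P$ is the Taylor polynomial of $c$ at $a\in\Omega$ of degree $j$, with $1\le j\le r-1$, then

$$
\|c(x)-P(x)\|\le L\|x-a\|^{j+1},\qquad \|c'(x)-P'(x)\|\le L\|x-a\|^{j}\qquad(x\in\Omega). \tag{4.2}
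$$

### 4.1 Basic lemmas

**Lemma 4.1.** *At every iteration,*

$$
\|J_k-c'(x_k)\|\le L_1\delta,\qquad \|y_k-c(x_k)\|\le L_1\delta^{1+1/q},\qquad \|y_k^+-y_k-\tfrac12J_ks_k\|\le L_1\delta^2. \tag{4.3}
$$

*Consequently $\|J_k\|\le2L_1$ and $\|y_k\|\le2L_1$. If $\|s\|\le\delta$ and $x_k+s\in\Omega$, then*

$$
\|y_k+J_ks-c(x_k+s)\|\le3L_1\delta^{1+1/q},\qquad \|J_k-c'(x_k+s)\|\le2L_1\delta. \tag{4.4}
$$

*Proof.* For $q=1$, (4.3) follows from (4.2). Let $q\ge2$ and $k=jT+l$. Steps have length at most $\delta/2$, so the segment $[x_k,x_k^+]$ lies within $T\delta/2\le\delta^{1/q}$ of $x_{jT}$. On this segment, (4.2) gives

$$
\|P_j-c\|\le L\delta^{1+1/q},\qquad \|P_j'-c'\|\le L\delta.
$$

The same estimate for the preceding block gives $\|e_j\|\le L\delta^{1+1/q}$. This proves the first two inequalities in (4.3).

On the segment we also have $\|P_j'-J_k\|\le2L\delta+L\delta/2$. So the third quantity in (4.3) is at most

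$$
\tfrac54L\delta^2+\|e_j\|/T\le\tfrac94L\delta^2.
$$

The remaining claims follow from (4.2), (4.3) and $\delta\le1$. □

The next lemma shows that a small objective multiplier $\tau_k$ produces a proportionally large decrease.

**Lemma 4.2.** *At a regular iteration,*

$$
w_k^T(y-\bar y_k)\le\tau_k\big(\omega_i(y)-\omega_i(\bar y_k)\big)\qquad\text{for all } y\in Y_i. \tag{4.5}
$$

*If that iteration reaches Step 4, then*

$$
Pred_k\ge\frac{\chi_k\delta}{2\tau_k},\qquad 4\delta<\chi_k\le4L_1,\qquad \tau_k\ge\delta/L_1. \tag{4.6}
$$

*Every iteration that reaches Step 4, regular or not, satisfies $\eta\le Pred_k\le2L_1\delta$.*

*Proof.* Inequality (4.5) is $\tau_k$ times the sum of the subgradient inequality for $u$ and the normal cone inequality for $v$. Since $\omega_i$ is 1-Lipschitz, $Pred_k\le\|J_k\|\delta\le2L_1\delta$. If the iteration is not regular, then $Pred_k=\omega_i(y_k)>\eta$.

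Suppose a regular iteration reaches Step 4. Then $\chi_k=\tau_k\lambda\|s_k\|>4M\delta$, so $\lambda>0$ and $\|s_k\|=\delta$. By (3.5),

$$
Pred_k\ge-u^TJ_ks_k=\lambda\delta^2+\hat\xi^Ts_k+v^T(\bar y_k-y_k).
$$

We have $\hat\xi^Ts_k\ge0$ because $x_k\in F$. If $y'$ is the projection of $y_k$ onto $Y_i$, then $v^T(\bar y_k-y')\ge0$. With (3.2) this gives $v^T(\bar y_k-y_k)\ge-2\eta\|v\|$. Therefore

$$
\tau_kPred_k\ge\chi_k\delta-2\eta\ge\chi_k\delta/2>2\eta.
$$

The upper bound on $Pred_k$ now gives $\chi_k\le4L_1\tau_k$. The remaining claims follow from $M\ge1$ and $\tau_k\le1$. □

**Lemma 4.3.** *We always have $M\le8L_1$. A run has at most $\log_2(8L_1)$ rejected steps and at most $48L_1\delta^{-2}$ accepted steps. At most $K\log(2/\delta)$ accepted steps are not regular.*

*Proof.* Suppose $M\ge4L_1$. By (4.3), $y_k^+$ is within $\eta/4$ of $(y_k+\bar y_k)/2$. Convexity and $Pred_k\ge\eta$ give

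$$
\omega_i(y_k^+)\le\omega_i(y_k)-\tfrac12Pred_k+\tfrac14\eta\le\omega_i(y_k)-\tfrac14Pred_k.
$$

For $j<i$ we have $\omega_j(y_k)\le\eta$ and $\omega_j(\bar y_k)=0$, so $\omega_j(y_k^+)\le3\eta/4$. Thus the step is accepted. This proves the bounds on $M$ and on the rejections.

Each accepted step in phase $i$ lowers $\omega_i(y_k)$ by at least $\delta^2/4$, and $|\omega_i(y_k)|\le2L_1$. So each of the three phases has at most $16L_1\delta^{-2}$ accepted steps.

At an accepted step that is not regular, $\omega_i(y_k)=Pred_k\in[\delta^2,2L_1\delta]$, and this value is multiplied by at most $3/4$. This can happen at most $K\log(2/\delta)$ times in a phase. □

**Lemma 4.4.** *The algorithm stops, and the returned point is $102L\delta$-critical.*

*Proof.* It stops by Lemma 4.3. Note that $102L=34L_1$.

Suppose it stops in Step 3. Then $(\bar y_k,w_k)$ satisfies case (i), (ii) or (iii) of Definition 2.1 when $i=1$, $2$ or $3$ respectively. Since $\chi_k\le32L_1\delta$, the claim follows from (4.4).

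Suppose it stops in Step 2, so that $i\ge2$. Let $\hat y=y_k+J_ks^n$, let $y$ be the projection of $\hat y$ onto $Y_i$, and put $w=(\hat y-y)/\|\hat y-y\|\in N_{Y_i}(y)$. The optimality conditions of (3.3) read

$$
J_k^Tw+\xi+\lambda s^n=0,\qquad \xi\in N_F(x_k+s^n),\qquad \lambda\ge0,
$$

with $\|s^n\|=\delta/2$ if $\lambda>0$. The vector $w$ is the gradient of the convex function $\operatorname{dist}(\cdot,Y_i)$ at $\hat y$. Hence

$$
\lambda\|s^n\|^2\le w^T(y_k-\hat y)\le\operatorname{dist}(y_k,Y_i)\le2\eta.
$$

It follows that $\|J_k^Tw+\xi\|\le4M\delta\le32L_1\delta$. Also $\|y-\hat y\|\le2\eta\le16L_1\delta^2$. With (4.4), both inequalities of Definition 2.1 hold.

If $i=3$, then $(y,w)$ satisfies (iii) with $\gamma=0$. If $i=2$, then $w=(0,\mu,0)$, and $(y,w)$ satisfies (ii) with $t=0$, or (iii). □

### 4.2 Almost critical values of polynomial problems

We use three standard facts about semialgebraic sets [11, Chapters 2, 3, 6 and 7].

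- **(S1)** A set defined from semialgebraic sets by Boolean operations and quantifiers over real variables is semialgebraic.
- **(S2)** A semialgebraic family of nonempty sets has a semialgebraic selection.
- **(S3)** Suppose a set $U_z\subset\mathbb R$ and a vector-valued map on $U_z$ depend semialgebraically on a parameter $z$. Then $U_z$ can be partitioned into points and open intervals so that every coordinate of the map is $C^1$ and monotone on each interval. The number of pieces is bounded independently of $z$.

Fix a phase $i$, a polynomial map $P:\mathbb R^n\to\mathbb R^N$ of degree at most $r-1$, a point $a$, and numbers $\rho,\chi>0$. For $\tau\in(0,1]$, let $W(\tau)$ be the set of values $\omega_i(y)$ for which there are $x\in F$, $y\in Y_i$, $\xi\in N_F(x)$ and $w$ satisfying

$$
\begin{gathered}
\|x-a\|\le\rho,\qquad \|y-P(x)\|\le\chi\rho,\qquad \|w\|\le1,\qquad \|P'(x)^Tw+\xi\|\le\chi,\\
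w^T(y'-y)\le\tau\big(\omega_i(y')-\omega_i(y)\big)\quad\text{for all } y'\in Y_i.
\end{gathered} \tag{4.7}
$$

Multiplying $(w,\xi,\tau)$ by a factor in $(0,1]$ preserves (4.7). Hence $W(\tau)\subset W(\tau')$ whenever $\tau'\le\tau$.

**Lemma 4.5.** *There is a constant $K$, independent of $P,a,\rho,\chi$ and $\tau$, such that each $W(\tau)$ is a union of at most $K$ disjoint intervals, possibly single points, and*

$$
\sum_{l=0}^\infty2^{-l}\,|W(2^{-l})|\le K\chi\rho.
$$

*Proof.* Treat $a,\rho,\chi,\tau$ and the coefficients of $P$ as parameters. The first claim follows from (S1) and (S3).

Let $U=\bigcup_\tau W(\tau)$, which is bounded. For $t\in U$, let $\tau_*(t)=\sup\{\tau:t\in W(\tau)\}$. Since the sets $W(\tau)$ are nested,

$$
\sum_{l\ge0}2^{-l}|W(2^{-l})|\le2\int_0^1|W(\tau)|\,d\tau=2\int_U\tau_*(t)\,dt. \tag{4.8}
$$

Each $t\in U$ belongs to $W(\tau_*(t)/2)$. By (S1) and (S2), we can choose $x(t),y(t),w(t),\xi(t)$ satisfying (4.7) with $\tau=\tau_*(t)/2$ and $\omega_i(y(t))=t$. The choice is semialgebraic jointly in $t$ and the parameters.

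Put $e(t)=y(t)-P(x(t))$. By (S3), $U$ is a union of at most $K$ points and open intervals, and on each interval every coordinate of $x$ and $e$ is $C^1$ and monotone.

Let $I$ be one of these intervals. For $t,t'\in I$ we have

$$
w(t)^T\big(y(t')-y(t)\big)\le\tfrac12\tau_*(t)(t'-t),\qquad \xi(t)^T\big(x(t')-x(t)\big)\le0.
$$

Divide by $|t'-t|$ and let $t'\to t$ from each side. This gives $w^T\dot y=\tau_*/2$ and $\xi^T\dot x=0$. Since $\dot y=P'(x)\dot x+\dot e$,

$$
\tfrac12\tau_*=\big(P'(x)^Tw+\xi\big)^T\dot x+w^T\dot e\le\chi\|\dot x\|+\|\dot e\|.
$$

By monotonicity and (4.7), $\int_I\|\dot x\|\le2n\rho$ and $\int_I\|\dot e\|\le2N\chi\rho$. Hence $\int_I\tau_*\le4(n+N)\chi\rho$. Summing over the intervals and using (4.8) completes the proof. □

### 4.3 Counting the regular steps

We group the accepted regular steps by the size of $\chi_k$. Let $\chi=2^j\delta$ with $j\ge3$ and $\chi\le8L_1$, and put

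$$
S(\chi)=\{k:\text{step } k \text{ is accepted and regular},\ \chi/2<\chi_k\le\chi\},\qquad \rho=\chi^{1/(r-1)}.
$$

By (4.6), these classes contain all accepted regular steps. Since $\delta\le\min\{1,\chi\}$ and $q\le r-1$,

$$
\delta\le\rho\le8L_1,\qquad \delta^{1+1/q}\le\chi\rho=\rho^r. \tag{4.9}
$$

**Lemma 4.6.** *The set $X=\{\bar x_k:k\in S(\chi)\}$ is covered by at most $K\rho^{-d}$ closed balls of radius $\rho$ with centres in $X$.*

*Proof.* Take a maximal subset of $X$ whose points are more than $\rho$ apart. The balls around its points cover $X$. A volume comparison shows that it has at most $K\rho^{-n}$ points. This proves the lemma when A3 is not assumed. It also proves it when $\chi>\sigma/(3L_1)$, because $\rho$ is then bounded above and below.

Now assume A3 and $\chi\le\sigma/(3L_1)$. For $k\in S(\chi)$, (4.4) gives

$$
\|\bar y_k-c(\bar x_k)\|\le3L_1\delta\le\sigma,\qquad \|c'(\bar x_k)^Tw_k+\xi_k\|\le3L_1\chi\le\sigma.
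$$

In phase 1 this would contradict (4.1), with $t=\|\bar y_k^h\|$. So $\bar y_k^h=0$, and $\|h\|\le\min\{\sigma,3L_1\rho\}$ on $X$. Taking $t=0$ and $\xi=0$ in (4.1) shows that all singular values of $\nabla h$ exceed $\sigma$ on $X$.

Cover $X$ by $K$ balls of radius $\sigma/(2L)$ with centres in $X$. Let $a$ be one of the centres, and let $Z$ be an orthonormal basis matrix for the null space of $\nabla h(a)^T$. Then $\|(\nabla h(a)^Tz,Z^Tz)\|\ge\sigma\|z\|$ for all $z$.

Since $\nabla h$ is $L$-Lipschitz, the map $x\mapsto(h(x),Z^T(x-a))$ multiplies distances by at least $\sigma/2$ on the part of this ball in $\Omega$. It sends the points of $X$ in the ball into the product of a $p$-dimensional ball of radius $3L_1\rho$ and an $(n-p)$-dimensional unit ball. That product contains at most $K\rho^{-(n-p)}$ points with mutual distances at least $\sigma\rho/2$. Since $n-p\le d$, the lemma follows. □

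**Lemma 4.7.** *Let $r\ge3$ and $a\in\Omega$. At most $K\rho/\delta$ indices $k\in S(\chi)$ satisfy $\|\bar x_k-a\|\le\rho$.*

*Proof.* It suffices to count the indices in one phase $i$. Let $P$ be the Taylor polynomial of $c$ at $a$ of degree $r-1$. For the indices in question, (4.2), (4.4) and (4.9) give

$$
\|\bar y_k-P(\bar x_k)\|\le4L_1\chi\rho,\qquad \|P'(\bar x_k)^Tw_k+\xi_k\|\le4L_1\chi.
$$

Form the sets $W(\tau)$ with $4L_1\chi$ in place of $\chi$. By (4.5), $\omega_i(\bar y_k)\in W(\tau_k)$.

Assign to $k$ the level $l\ge0$ with $2^{-l}\le\tau_k<2^{1-l}$. By (4.6), at most $K\log(2/\delta)$ levels occur. At level $l$,

$$
\omega_i(\bar y_k)\in W(2^{-l}),\qquad Pred_k\ge\pi_l:=2^l\chi\delta/8\ge\delta^2.
$$

Let $I$ be one of the intervals of $W(2^{-l})$, with endpoints $t_0\le t_1$. We count the indices of level $l$ with $\omega_i(\bar y_k)\in I$, using that $\omega_i(y_k)$ decreases throughout the phase. There are two cases.

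i) Suppose $\omega_i(y_k)-t_1>\pi_l$. Then

$$
\delta^2\le\omega_i(y_k)-t_1\le Pred_k\le2L_1\delta,
$$

and (3.7) gives $\omega_i(y_{k+1})-t_1\le\frac34(\omega_i(y_k)-t_1)$. There are at most $K\log(2/\delta)$ such indices.

ii) Otherwise $\omega_i(y_k)\in[t_0+\pi_l,\,t_1+\pi_l]$, and the step lowers this value by at least $\pi_l/4$. There are at most $1+4|I|/\pi_l$ such indices.

Summing over intervals and levels, and applying Lemma 4.5, we find at most

$$
K\log^2(2/\delta)+\frac{32}{\chi\delta}\sum_{l\ge0}2^{-l}|W(2^{-l})|\le K\log^2(2/\delta)+K\frac\rho\delta
$$

indices. Since $r\ge3$, we have $\rho/\delta\ge\delta^{-1/2}$, so the second term absorbs the first. □

### 4.4 Main convergence results

**Theorem 4.8.** *Assume A1 and A2. Algorithm 3.1 returns a $102L\delta$-critical point after at most*

$$
K\delta^{-1-\theta}\ \text{ iterations}\qquad\text{and}\qquad K\delta^{-1/q-\theta}\ \text{ evaluations},
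$$

*where $\theta=\min\{1,(d-1)/(r-1)\}$. Here $d=n$ in general, and $d=\max\{2,n-p\}$ if A3 also holds. Whatever the dimensions, at most $144L\delta^{-2}$ steps are accepted.*

*Proof.* Lemmas 4.3 and 4.4 give the criticality, the last assertion, and the iteration bound when $\theta=1$.

Let $\theta<1$, so that $r>d\ge2$. By Lemmas 4.6 and 4.7, the class $S(\chi)$ has at most

$$
K\rho^{1-d}/\delta=K\chi^{-\theta}/\delta
$$

elements. Since $\theta>0$, the number of accepted regular steps is at most

$$
\frac K\delta\sum_{j\ge3}(2^j\delta)^{-\theta}\le K\delta^{-1-\theta}.
$$

By Lemma 4.3, the other iterations number at most $K\log(2/\delta)$.

For $q=1$, each iteration needs at most one new evaluation after the one at $x_0$. For $q\ge2$, a new evaluation is needed once every $T\ge\delta^{1/q-1}$ accepted steps. In both cases the evaluation bound follows. □

The next theorem removes the need to choose $\delta$.

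**Theorem 4.9.** *Run Algorithm 3.1 with $\delta=2^{-j}$ for $j=0,1,2,\dots$, starting each run from the last iterate of the preceding one. Let $z_j$ be the point returned by run $j$. Assume A1 and A2, with the same $\Omega$ for all runs.*

1. *For every $\varepsilon\in(0,1]$ there is an index $j_\varepsilon$ such that $z_j$ is $\varepsilon$-critical for all $j\ge j_\varepsilon$. Runs $0,\dots,j_\varepsilon$ together take at most $K\varepsilon^{-1-\theta}$ iterations and $K\varepsilon^{-1/q-\theta}$ evaluations.*
2. *If $c$ is $C^\infty$ near $\Omega$, then part 1 holds with any positive number in place of $\theta$, and a constant depending on that number and on $c$.*
3. *Every limit point of $\{z_j\}$ is $0$-critical. Under A3, $\|h(z_j)\|\to0$, and every limit point is a Fritz John point or an infeasible Fritz John point.*

*Proof.* Let $j_\varepsilon$ be the least $j$ with $102L\,2^{-j}\le\varepsilon$. Part 1 follows by summing the bounds of Theorem 4.8, which form geometric series.

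If $c$ is $C^\infty$, then A2 holds for every $r\ge q+1$ with some $L$. The algorithm uses neither $r$ nor $L$, and $\theta\to0$ as $r\to\infty$. This proves part 2.

The first claim of part 3 is Lemma 2.2. Assumption A3 excludes case (i) of Definition 2.1 for $\varepsilon=0$, so every limit point has $h=0$. Since $\Omega$ is compact, $h(z_j)\to0$. □

At a feasible limit point that satisfies the Mangasarian–Fromovitz condition, $\gamma=0$ is impossible. Such a point is therefore a KKT point.

## 5 Worst-Case Examples

In this section the algorithm uses the trial point $x_k+s_k/2$ only.

**Theorem 5.1.** *Let $d\ge2$, $p\ge0$, $n=d+p$, $1\le q\le r-1$, and*

$$
0<\theta'<\min\{1,(d-1)/(r-1)\}.
$$

*There are constants $L,\sigma,K$ with the following property. For every sufficiently small $\delta$ there is a problem (1.1), with $m=0$, linear $h$ and $F=\Omega=[-4,4]^n$, that satisfies A1–A3 with these $L$ and $\sigma$. From a suitable starting point, Algorithm 3.1 generates at least $\delta^{-1-\theta'}/K$ iterates before it stops or reaches a $102L\delta$-critical iterate. It makes at least $\delta^{-1/q-\theta'}/K$ evaluations.*

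So neither exponent in Theorem 4.8 can be lowered under A3 when $n-p\ge2$. Taking $p=0$ shows the same for the general bound in terms of $n$.

The example is a long narrow valley. Parts of it that are far apart along the valley have very different heights, so they must also be far apart in space. The following construction of von Koch type arranges this.

**Lemma 5.2.** *Let $e\ge2$ be an integer and $a_0<e$. There are integers $b\ge8$ and $Q=b^a$, with $a_0\le a\le e$, for which the following holds. For every $J\ge0$ there is a self-avoiding path in $\mathbb Z^e\cap[-\frac54b^J,\frac54b^J]^e$ whose consecutive unit edges $E_0,\dots,E_{Q^J-1}$ satisfy*

$$
|i-j|\le1+2Q\,\big(2\operatorname{dist}(E_i,E_j)\big)^a. \tag{5.1}
$$

*Proof.* Let $b=8\ell$ for an integer $\ell\ge1$. Define a lattice path from $0$ to $(b,0,\dots,0)$ as follows. It follows the first axis to $(3\ell,0,\dots,0)$. It then visits each lattice point of $[3\ell,4\ell]\times[0,\ell]^{e-1}$ once, layer by layer in the first coordinate. It steps into the layer $4\ell+1$, returns within that layer to the axis by a shortest lattice path, and follows the axis to its endpoint.

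This path is self-avoiding. It lies in the union of the axis segment and the cube of half-side $b/8$ about the midpoint of that segment. Its number $Q$ of edges satisfies $(b/8)^e\le Q\le b^e$. So $a=\log_bQ$ lies in $[a_0,e]$ when $b$ is large.

Start from a unit edge at the origin. Repeat $J$ times: dilate the current path by $b$, and replace each dilated edge by a copy of the path above under a lattice isometry.

In the maximum norm, the midpoint of a unit lattice edge is at distance at least $1/2$ from every other lattice edge. So different copies meet only at common endpoints of consecutive edges, and self-avoidance is preserved.

In the units of any one generation, the descendants of an edge lie within maximum-norm distance $\frac18(1+b^{-1}+b^{-2}+\cdots)\le\frac14$ of that edge. This gives the stated bounding box.

Finally, let $|i-j|\ge2$, and choose $k\ge0$ with $2Q^k\le|i-j|<2Q^{k+1}$. The ancestors of $E_i$ and $E_j$ from $k$ generations earlier are neither equal nor consecutive. They are therefore disjoint lattice edges, at maximum-norm distance at least $1$ in the units of their generation. Hence $\operatorname{dist}(E_i,E_j)\ge b^k/2$, which gives (5.1). □

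We also use Whitney's extension theorem [20, Chapter VI, Theorem 4] in the following form. Let $\varphi$ be smooth near a closed set $E\subset\mathbb R^d$, and let $T_X$ be its Taylor polynomial of degree $r-1$ at $X$. Suppose that $\varphi$ and its derivatives up to order $r-1$ are bounded by $B$ on $E$, and that

$$
\|(\varphi-T_X)^{(j)}(X')\|\le B\|X'-X\|^{r-j}\qquad(X,X'\in E,\ \ 0\le j\le r-1). \tag{5.2}
$$

Then some function on $\mathbb R^d$ agrees with $\varphi$ on $E$ up to order $r-1$, and its derivatives of orders $0,\dots,r-1$ are bounded and Lipschitz with a constant depending only on $B$, $d$ and $r$.

*Proof of Theorem 5.1.* Constants in this proof are independent of $J$ and $\delta$. Apply Lemma 5.2 with $e=\min\{d,r\}$ and $a_0=1+\theta'(r-1)<e$. Then $a\le r$. Regard the path as lying in $\mathbb R^d$.

*The valley.* Round each corner of the path within distance $1/4$ of its vertex, using congruent copies of one smooth arc. This gives an embedded $C^\infty$ curve $\Gamma$ of length $U\ge Q^J/2$.

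Up to congruence, only finitely many local configurations occur. So $\Gamma$ has an open normal tube $O$ whose radius $\kappa\le1/8$ is independent of $J$. For $X\in O$, let $\psi(X)\in(0,U)$ be the arclength coordinate of the nearest point of $\Gamma$, and let $D(X)=\operatorname{dist}(X,\Gamma)^2$. If $\kappa$ is small enough, the derivatives of $\psi$ and $D$ of orders $1,\dots,r$ are uniformly bounded on $O$, and

$$
\tfrac12\le\|\nabla\psi\|\le2,\qquad \nabla\psi^T\nabla D=0,\qquad \|\nabla D\|^2=4D.
$$

Moreover, $O$ contains every point within $\kappa/4$ of the closed set

$$
E=\{X\in O: D(X)\le\kappa^2/4,\ \ 1\le\psi(X)\le U-1\}.
$$

Put $\varphi=D-\psi$. Then

$$
\tfrac12\le\|\nabla\varphi\|\le3,\qquad \nabla\varphi^T\nabla D=4D. \tag{5.3}
$$

*The objective.* We verify (5.2). If $\|X'-X\|\le\kappa/4$, it follows from Taylor's theorem in $O$. Otherwise (5.1) and $a\le r$ give

$$
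|\varphi(X')-\varphi(X)|\le K\big(1+\|X'-X\|^a\big)\le K\|X'-X\|^r.
$$

Every other term in (5.2) is a bounded derivative multiplied by a power of $\|X'-X\|$ smaller than $r-j$. Since $\|X'-X\|>\kappa/4$, (5.2) holds in this case too.

Let $c_0>0$ be a small constant, to be fixed below. Define $\rho$ and $J$ by

$$
\delta=c_0\rho^{r-1},\qquad b^J\le1/\rho<b^{J+1},
$$

where $\delta$ is so small that $\rho\le1$. Then $\rho E\subset[-2,2]^d$.

On $\rho E$, the function $\rho^r\varphi(x/\rho)$ satisfies (5.2) with the same constant. Its derivatives are bounded, and so are its values, because $\rho^rQ^J\le\rho^{r-a}\le1$. Let $f$ be its Whitney extension, regarded as a function of the first $d$ of the $n$ variables. Let $h$ consist of the last $p$ variables.

Assumption A2 holds with an $L$ that is independent of $\rho$ and $c_0$. Assumption A3 holds because the last $p$ components of any $\xi\in N_F(x)$ vanish when $h(x)=0$, and always have nonnegative inner product with $h(x)$. The number $\sigma$ depends only on $h$ and $F$.

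*The iterates.* Start at $(\rho X_0,0)$, where $X_0$ is the midpoint of $\Gamma$. Suppose that $x_k=(\rho X_k,0)$ with $X_k\in E$. The model of $h$ is exact, so the phase is $3$ and (3.3) has value zero. The bounds are inactive.

By (4.3), the first row of $J_k$ has the form $\rho^{r-1}(G_k^T,0)$ with $\|G_k-\nabla\varphi(X_k)\|\le L_1c_0$. Take $c_0<1/(128L_1)$. Then $1/4\le\|G_k\|\le4$. In (3.5) we have $v=0$, so

$$
\chi_k=\rho^{r-1}\|G_k\|\ge\delta/(4c_0)>32L_1\delta\ge4M\delta.
$$

Thus the algorithm does not stop at $x_k$. For every unit $w$ and small $\delta$, we also have

$$
\|c'(x_k)^Tw\|\ge\min\{1,\delta/(2c_0)\}>102L\delta.
$$

So $x_k$ is not $102L\delta$-critical.

The next iterate is $(\rho X_{k+1},0)$, where

$$
X_{k+1}=X_k-\zeta\,\frac{G_k}{\|G_k\|},\qquad \zeta=\frac{\delta}{2\rho}\le\frac{c_0}2.
$$

Take $c_0\le\kappa/2$, so that this step stays in $O$. If $\sqrt{D(X_k)}\le\kappa/4$, then $\sqrt{D(X_{k+1})}\le\kappa/2$. Otherwise, for small $c_0$, (5.3) gives

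$$
G_k^T\nabla D(X_k)\ge\kappa^2/4-\kappa L_1c_0\ge\kappa^2/8.
$$

Hence, after one more reduction of $c_0$,

$$
D(X_{k+1})\le D(X_k)-\zeta\kappa^2/32+K\zeta^2\le D(X_k).
$$

So the sequence can leave $E$ only through one of its two ends. Each step changes $\psi$ by at most $2\zeta$. The number of steps needed to leave is therefore at least

$$
\frac{U/2-1}{2\zeta}\ge\frac{\rho^{1-a}}{K\delta}\ge\frac{\delta^{-1-\theta'}}K
$$

for small $\delta$. There is at least one evaluation in every $\lceil\delta^{1/q-1}\rceil$ steps, which gives the bound on evaluations. □

## 6 Concluding Remarks

For bounded iterates and trial points, we have replaced the subsequential conclusion of [12] by a rate for a related interior algorithm, with no rank condition and no bound on the multipliers. The worst-case iteration exponent of this algorithm is $1+\min\{1,(d-1)/(r-1)\}$. It is below $2$ exactly when the smoothness $r$ exceeds the number $d$ of degrees of freedom. For $r\ge3$, second derivatives lower the evaluation exponent by a further $1/2$.

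Several questions remain open.

- The constant in Lemma 4.5 comes from general finiteness theorems. An explicit bound would show at what accuracy the smaller exponents take effect.
- It would be useful to obtain the same rates with Coleman–Li steps that need only linear algebra.
- Theorem 5.1 concerns one algorithm. We do not know the best exponent over all algorithms for given $d$ and $r$.
- The algorithm has not been tested numerically. A practical version would rely on the long steps allowed at the end of Section 3.

## References

[1] E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos and Ph. L. Toint, Evaluation complexity for nonlinear constrained optimization using unscaled KKT conditions and high-order models, *SIAM J. Optim.* 26 (2016) 951–967.

[2] J. Bolte and E. Pauwels, Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs, *Math. Oper. Res.* 41 (2016) 442–465.

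[3] S. Bubeck and D. Mikulincer, How to trap a gradient flow, *Proc. Conference on Learning Theory*, 2020.

[4] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, *Math. Program.* 184 (2020) 71–120; II: first-order methods, *Math. Program.* 185 (2021) 315–355.

[5] C. Cartis, N. I. M. Gould and Ph. L. Toint, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems, *SIAM J. Optim.* 20 (2010) 2833–2852.

[6] C. Cartis, N. I. M. Gould and Ph. L. Toint, On the complexity of finding first-order critical points in constrained nonlinear optimization, *Math. Program.* 144 (2014) 93–106; corrigendum, 161 (2017) 611–626.

[7] T. F. Coleman and Y. Li, An interior trust region approach for nonlinear minimization subject to bounds, *SIAM J. Optim.* 6 (1996) 418–445.

[8] D. D'Acunto and K. Kurdyka, Bounding the length of gradient trajectories, *Ann. Polon. Math.* 127 (2021) 13–50.

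[9] J. Dennis, M. El-Alem and K. Williamson, A trust-region approach to nonlinear systems of equalities and inequalities, *SIAM J. Optim.* 9 (1999) 291–315.

[10] N. Dimou and M. J. O'Neill, A sequential cubic programming method with second-order complexity guarantees for equality constrained optimization, arXiv:2604.02747, 2026.

[11] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[12] B. El-Sobky, An active-set interior-point trust-region algorithm, *Pacific J. Optim.* 14 (2018) 125–159.

[13] S. Gratton, C.-K. Sim and Ph. L. Toint, Refining asymptotic complexity bounds for nonconvex optimization methods, including why steepest descent is $o(\epsilon^{-2})$ rather than $O(\epsilon^{-2})$, preprint, 2024.

[14] O. Hinder and Y. Ye, Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints, arXiv:1807.00404.

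[15] A. Hollender and M. Zampetakis, The computational complexity of finding stationary points in non-convex optimization, *Proc. Conference on Learning Theory*, 2023.

[16] C. Josz, Global convergence of the gradient method for functions definable in o-minimal structures, *Math. Program.* 202 (2023) 355–383.

[17] K. Kurdyka, On gradients of functions definable in o-minimal structures, *Ann. Inst. Fourier* 48 (1998) 769–783.

[18] E. Omojokun, PhD thesis, Department of Computer Science, University of Colorado, Boulder, 1989.

[19] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[20] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.

[21] S. A. Vavasis, Black-box complexity of local minimization, *SIAM J. Optim.* 3 (1993) 60–80.

[22] H. Whitney, A function not constant on a connected set of critical points, *Duke Math. J.* 1 (1935) 514–517.

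[23] Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, *Math. Ann.* 264 (1983) 495–515.
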